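\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\avg}[1]{\frac{1}{|#1|}\int_{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Accelerated Optimization Along a Light Cone: From One Captured
  Match to the Registration of a Large Texture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study the damped wave equation that Sundaramoorthi and Yezzi
  derived as an analogue of Nesterov's method for image registration.
  It was meant to obtain, from local updates, the robustness that
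  Sobolev gradients obtain by averaging in space. We make one change:
  the data term at a pixel is switched on when a wave from the origin
  reaches that pixel. Nesterov's average of gradients over time then
  becomes, exactly, an average along rays through the image.

  We apply this to the Horn--Schunck functional, without linearization
  and with any regularization weight. The images show a smooth
  stationary ergodic texture under a slowly varying displacement
  $z^*(x/L)$ of any fixed amplitude, with independent stationary noise
  of any fixed strength. We assume that a finite dimensional Nesterov
  equation for the variogram of the texture captures the true
  displacement at the single point $x=0$. This holds if that
  displacement is zero, or if the autocorrelation is radial with
  negative slope at all positive lags. Then, with probability tending
  to one as $L\to\infty$, the flow started from the identity attains on
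  the ball of radius $L$ the cost per unit volume of the true
  deformation, up to any given tolerance. Without noise, this is the
  global minimum to the same tolerance. If correlations decay, the
  deformation is recovered at all but a small fraction of the pixels.
  In dimensions up to three, and for a finite range of dependence, the
  output is a diffeomorphism outside a relatively small ball about the
  origin. We also give a texture to which the cost bound applies, but
  on which gradient descent and the unmodified accelerated flow never
  approach the minimum. All results concern the continuum equations.
\end{abstract}

\section{Introduction}

Accelerated gradient methods are valued for two reasons. On convex
problems they converge at the optimal rate, and on non-convex problems
their momentum seems to carry them past local minima. Sundaramoorthi
and Yezzi \cite{SY} brought these methods to the group of
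diffeomorphisms with the second reason in mind. A registration cost has
many local minima, since a piece of texture resembles many other
pieces. The standard remedies, image pyramids and Sobolev gradients,
average over space and are not local. The proposal of \cite{SY} was that
the average over time performed by momentum could do the same job. The
evidence for this was experimental.

We prove a form of this proposal. It needs a change in the way the flow
is started. In \cite{SY} all pixels are released from the identity at
once, and we show that this flow can stay trapped forever even when the
spatially averaged cost has no spurious local minimum. We release the
pixels in order instead, along the light cone of the wave equation. The
equation remains local, and its friction, mass and regularizer are
unchanged. The force applied at a pixel now travels outward together
with the front of release, so each pixel receives the sum of the forces
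on the ray behind it.

Two consequences follow. First, on a large image the flow sees only the
ray average of the data cost. Local minima that disappear in this
average have no effect, however deep they are. Second, under a
structural condition that holds for stationary textures, the local
minima of the \emph{averaged} cost matter only at the origin. We show
that the limiting energy density cannot grow from zero along the rays,
so a correct match at the origin spreads to the whole image.

Together these give our main result, Theorem~\ref{thm:texture}: a
global optimality guarantee for the non-convex Horn--Schunck problem,
in the limit of large textured images and slowly varying displacements.
The displacement may be any fixed number of correlation lengths. The
initialization has to satisfy a condition at one point only.

\subsection{Related Work}

\subsubsection{Acceleration in the Continuum}
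The ODE with friction $3/t$ is from \cite{SBC}, and its action integral
is from \cite{WWJ}. The PDE version of \cite{SY} was applied to medical
images in \cite{FastReg}. Convergence theory for wave equations used as
optimizers is mostly for convex energies \cite{CY,May}. For non-convex
costs in finite dimensions there are results on the approach to
critical points \cite{CEG} and on rates of stationarity \cite{US}.
These do not say that the critical point is a good one. We know of no
earlier theorem in which an accelerated PDE reaches the global minimum
of a registration cost with deep local minima. The reading of vanishing
friction as a time average of gradients appears in \cite{CEG}.

\subsubsection{Coarse-to-Fine Registration}
Summing the gradient over a window goes back to Lucas and Kanade
\cite{LK}. Sobolev gradient flows move coarse scales first
\cite{SYM,YS}, and well-posedness of such a flow on diffeomorphisms is
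proved in \cite{BKM}. The closest global guarantees that we know are
those of Lef\'ebure and Cohen \cite{LC}, for a multiresolution scheme
under a local rigidity hypothesis, and of Buchanan et al.\ \cite{BYHW},
for parametric registration of spike images. Both smooth the images
explicitly. Our equation has no smoothing step and no scale parameter.

\subsubsection{Sweeps and Match Propagation}
Garabedian \cite{Gar} observed that successive over-relaxation is a
damped wave equation in a tilted time variable. Ordering the pixels and
tilting time are thus classically related for linear problems, and our
release is of this kind. Growing a correspondence from a seed is a
standard technique in vision \cite{LQ}. Here the growth is carried out
by the PDE itself.

\subsubsection{Fronts in Wave Equations}
Fronts between wells of unequal depth are analyzed in
\cite{GJ,Ris,GSJ}, for potentials that are constant or slowly varying
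in space. Two ideas from physics suggested our construction. Coleman's
vacuum bubble depends only on $t^2-|x|^2$ \cite{Col}, and a wall near
the speed of light feels its medium only through a mean potential
\cite{BM}. In our setting the front is imposed, and the medium varies
by order one on the scale of the texture. We use energy estimates on
hyperboloids, a method due to Klainerman \cite{Kla}.

\section{Background for Accelerated Registration}

\subsection{The Accelerated Equation}

Let $I_0,I_1:\R^n\to\R^m$ be images, and write a mapping as
$\phi(x)=x+u(x)$. The Horn--Schunck cost \cite{HS}, divided by its
weight $\alpha>0$ and taken per unit volume of a set $B$, is
\begin{equation}\label{eq:U}
  U_B(\phi)=\avg{B}\Big[\tfrac12|\nabla u|^2+W(x,u)\Big]\ud x,
  \qquad W(x,z)=\frac{1}{2\alpha}|I_1(x+z)-I_0(x)|^2 .
\end{equation}
We write $\nabla U(u)=-\Delta u+\nabla_zW(x,u)$ for the functional
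gradient, and $B_r$ for the ball of radius $r$ about the origin. Take a
constant initial mass density $\rho_0$, and choose the unit of time so
that the wave speed $\sqrt{\alpha/\rho_0}$ is one. The second order
form of the accelerated flow of \cite{SY}, started from the identity,
is then
\begin{equation}\label{eq:SY}
  u_{tt}+\frac3t u_t-\Delta u+\nabla_zW(x,u)=0,\qquad u(0)=u_t(0)=0 .
\end{equation}
This equation makes sense whether or not $\phi$ is invertible, and we
use it in that generality.

\subsection{Acceleration as an Average over Time}

In the variable $p=t^2$, equation \eqref{eq:SY} reads
$4(p\partial_p+2)u_p=-\nabla U(u)$. Integrating once gives
\begin{equation}\label{eq:timeavg}
  u_p(p,x)=-\frac14\int_0^1\theta\,[\nabla U(u)](\theta p,x)\ud\theta .
\end{equation}
Each pixel descends along an average of its own past gradients.

\section{Accelerated Optimization Along a Light Cone}

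We first define the flow and find the analogue of \eqref{eq:timeavg}.
We then identify its limit on large images, show that this limit
converges to the minimum, and apply both results to textures. Until the
last step, $W(x,z)$ is any smooth function that is bounded together with
all its derivatives.

\subsection{Formulation of the Action Integral}

We use the action
\[
  A=\int t^3\left[\int_{\R^n}\tfrac12|u_t|^2\ud x
    -\int_{\R^n}\tfrac12|\nabla u|^2\ud x
    -\int_{|x|<t}W(x,u)\ud x\right]\ud t .
\]
It differs from the action for \eqref{eq:SY} only in the domain of the
last integral. Its stationary condition is
\begin{equation}\label{eq:cone}
  u_{tt}+\frac3t u_t-\Delta u+\mathbf 1_{\{|x|<t\}}\nabla_zW(x,u)=0,
  \qquad u(0)=u_t(0)=0 .
\end{equation}
This problem has a unique global solution of finite energy, and the
solution vanishes for $|x|>t$ (Lemma~\ref{lem:nonlinear}).

The natural clock inside the cone is $\tau=\sqrt{t^2-|x|^2}$. We set
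$p=\tau^2$ and write $u(t,x)=\hat u(p,x)$. The \emph{output} at clock
time $\tau$ is the mapping
\[
  \phi^\tau(x)=x+u\big(\sqrt{\tau^2+|x|^2},x\big)=x+\hat u(\tau^2,x).
\]
Thus $\phi^0$ is the identity. We write $\phi_t(x)=x+u(t,x)$ for the
mapping at a fixed time $t$. Define
\[
  D=p\,\partial_p+x\cdot\nabla,\qquad
  \cA f(p,x)=\frac14\int_0^1\theta^{n/2+1}f(\theta p,\theta x)\ud\theta .
\]

\begin{theorem}[The Time Average Becomes a Ray Average]\label{thm:ray}
  Let $\hat u$ be $C^2$ on $\{p\ge0\}$ with $\hat u(0,\cdot)=0$. Then
  $u$, extended by zero outside the cone, solves \eqref{eq:cone} if and
  only if
  \begin{equation}\label{eq:rayavg}
    \hat u_p(p,x)=-\frac14\int_0^1\theta^{n/2+1}
    [\nabla U(\hat u)](\theta p,\theta x)\ud\theta .
  \end{equation}
\end{theorem}
\begin{proof}
  We have $u_t=2t\hat u_p$ and $\nabla u=\nabla\hat u-2x\hat u_p$.
  Differentiating again shows that, in the variables $(p,x)$, the
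  operator $\partial_t^2+\frac kt\partial_t-\Delta$ is
  \begin{equation}\label{eq:Pk}
    \cP_k=\big(4D+2(n+k+1)\big)\partial_p-\Delta .
  \end{equation}
  Extension by zero creates no term on the cone, because $\hat u$
  vanishes there and $\partial_p^2$ carries the factor $p$. Hence
  \eqref{eq:cone} says that $(4D+2n+8)\hat u_p=-\nabla U(\hat u)$.
  Differentiating $\theta^{n/2+2}f(\theta p,\theta x)$ and
  $\theta^{n/2+2}\cA f(\theta p,\theta x)$ in $\theta$ shows that $\cA$
  is the inverse of $4D+2n+8$.
\end{proof}

In contrast with \eqref{eq:timeavg}, the average in \eqref{eq:rayavg}
runs over the whole segment from the origin to $x$. The local equation
\eqref{eq:cone} is thus a descent with a spatially averaged gradient.

\subsection{The Coarse Limit}

Consider data costs $W_L$ that depend on an image size $L$, where
$L\to\infty$, possibly along a sequence. We assume that along rays they
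average to a constant $\mu$ plus a function $\Wb(x/L,z)$. For a unit
vector $\omega$, let
\[
  R_L(\omega,r,z)=\int_0^r\big[W_L(Ls\omega,z)-\mu-\Wb(s\omega,z)\big]\ud s .
\]
The hypotheses are as follows.
\begin{itemize}
\item[(H1)] $W_L$ and $\Wb$ are smooth, and bounded together with each
  of their derivatives, uniformly in $L$.
\item[(H2)] For all $r>0$ and $z\in\R^n$, we have
  $\int_{S^{n-1}}|R_L(\omega,r,z)|\ud\omega\to0$.
\end{itemize}
We say that (H2) holds \emph{uniformly} if
$\sup_\omega|R_L(\omega,r,z)|\to0$ for all $r$ and $z$. The difference
between $W_L$ and its average is not assumed to be small.

The \emph{coarse flow} $\Psi(p,y)$ is the solution of
\begin{equation}\label{eq:coarse}
  \Psi_p=-\cA\big[\nabla_z\Wb(y,\Psi)\big],\qquad\Psi(0,\cdot)=0 .
\end{equation}
It exists for all $p$ and is smooth (Lemma~\ref{lem:coarse}). Its
energy is
\[
  H(p)=\avg{B_1}\big[2p|\Psi_p|^2+\Wb(y,\Psi)\big]\ud y .
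\]

\begin{theorem}[The Flow Sees Only the Averaged Cost]\label{thm:limit}
  Assume (H1) and (H2). Let $u$ solve \eqref{eq:cone} with $W=W_L$, and
  put $\Psi_L(p,x)=\Psi(p,x/L)$. For every fixed $\tau>0$, the
  following hold as $L\to\infty$.
  \begin{enumerate}
  \item[(i)] The mean of $|\hat u-\Psi_L|^2+|\nabla\hat u|^2$ over
    $\{\tau^2\}\times B_L$ tends to zero, and
    \[
      U_{B_L}(\phi^\tau)\to\mu+\avg{B_1}\Wb\big(y,\Psi(\tau^2,y)\big)\ud y .
    \]
  \item[(ii)] At the time $t=L$, we have
    $\limsup U_{B_{L-1}}(\phi_L)\le\mu+H(\tau^2)$.
  \item[(iii)] Suppose that $n\le3$ and that (H2) holds uniformly. Fix
    $\varepsilon\in(0,1)$, and let $\Omega_L=\{\varepsilon L<|x|<L\}$.
    Then $|\hat u-\Psi_L|+|\nabla\hat u|\to0$ uniformly on
    $[0,\tau^2]\times\Omega_L$. For large $L$, every $\phi^{\tau'}$
    with $\tau'\le\tau$ is a diffeomorphism from $\Omega_L$ onto its
    image.
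  \end{enumerate}
\end{theorem}
\begin{proof}
  See Appendix~\ref{app:limit}.
\end{proof}

\subsection{Convergence of the Coarse Flow}

The averaged cost is in general still non-convex. It may have spurious
wells and flat regions, and over most of the image the identity may
start inside them. At the origin, $Z(\tau)=\Psi(\tau^2,0)$ solves a
Nesterov equation in $\R^n$:
\begin{equation}\label{eq:ode}
  \ddot Z+\frac{n+3}{\tau}\dot Z+\nabla_z\Wb(0,Z)=0,\qquad Z(0)=\dot Z(0)=0 .
\end{equation}
Its energy $h(\tau)=\frac12|\dot Z|^2+\Wb(0,Z)$ is non-increasing. We
add two hypotheses.
\begin{itemize}
\item[(H3)] $\Wb\ge0$, and
  $|\nabla_y\Wb|\le K(\Wb+|\nabla_z\Wb|)$ for some constant $K$.
\item[(H4)] The origin is \emph{captured}, meaning that $h(\tau)\to0$
  as $\tau\to\infty$.
\end{itemize}
Condition (H3) allows the landscape $\Wb(y,\cdot)$ to be translated,
and multiplied by a positive contrast factor, as $y$ varies.

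\begin{theorem}[One Captured Point Suffices]\label{thm:coarse}
  Assume that $\Wb$ satisfies (H1), (H3) and (H4). Then $H(p)$ is
  non-increasing and tends to zero as $p\to\infty$.
\end{theorem}
\begin{proof}
  See Appendix~\ref{app:coarse}.
\end{proof}

The proof uses two balance laws. The energy law shows that the
spherical means of the cost settle to a limit $\ell(r)$, and that
$\ell(0+)=0$. The momentum law shows that $\ell'\le K\ell$. In
mechanical terms, a badly matched region outside a well matched one is
pushed outward by the difference in pressure, and cannot persist.

\subsection{Registration of Textures}

Let $J,\nu_0,\nu_1:\R^n\to\R^m$ be independent stationary random
fields, jointly ergodic under translations. We assume that they are
smooth, with deterministic bounds on the fields and on each derivative.
Here $J$ is the texture, and $\nu_0,\nu_1$ are noise, which may be
zero. Let $z^*:\R^n\to\R^n$ be smooth, and bounded together with all
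its derivatives. The true deformation and the two images are
\[
  \phi^*(x)=x+z^*(x/L),\qquad I_1=J+\nu_1,\qquad I_0=J\circ\phi^*+\nu_0 .
\]
Define the variogram and the noise level by
\[
  V(z)=\frac1{2\alpha}\E|J(z)-J(0)|^2,\qquad
  \mu=\frac1{2\alpha}\E|\nu_1(0)-\nu_0(0)|^2 .
\]
The averaged cost will be $\Wb(y,z)=V(z-z^*(y))$. Condition (H4) for
this cost involves only $V$ and the vector $z^*(0)$.

\begin{theorem}[Global Registration of Large Textures]\label{thm:texture}
  Let $n,m\ge1$ and $\alpha>0$, and let the images be as above. Assume
  (H4) for $\Wb(y,z)=V(z-z^*(y))$, and let $\varepsilon\in(0,1)$. There
  is a $\tau_0$, depending only on $\varepsilon$, $n$, $V$ and $z^*$,
  with the following property. For each $\tau\ge\tau_0$, with
  probability tending to one as $L\to\infty$, the solution of
  \eqref{eq:cone} satisfies:
  \begin{enumerate}
  \item[(a)] $U_{B_L}(\phi^\tau)\le\mu+\varepsilon$ and
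    $U_{B_{L-1}}(\phi_L)\le\mu+\varepsilon$.
  \item[(b)] If $\inf_{|z|\ge\varepsilon}V(z)>0$, then
    $|\phi^\tau-\phi^*|<\varepsilon$ on all but a fraction
    $\varepsilon$ of $B_L$.
  \item[(c)] If $n\le3$ and the three fields have a finite range of
    dependence, then every $\phi^{\tau'}$ with $\tau'\le\tau$ is a
    diffeomorphism from $\{\varepsilon L<|x|<L\}$ onto its image.
  \end{enumerate}
  Moreover, $U_{B_L}(\phi^*)\to\mu$ in probability. Without noise,
  $\mu=0$, so both costs in (a) are within $\varepsilon$ of the infimum
  over all mappings.
\end{theorem}
\begin{proof}
  See Appendix~\ref{app:texture}.
\end{proof}

\begin{remark}[When the Hypotheses Hold]
  The origin is captured if $z^*(0)=0$, that is, if the release starts
  from one correct match. More generally, it is captured if the
  component of $\{V\le V(z^*(0))\}$ that contains $z^*(0)$ is compact,
  and $V$ vanishes at every critical point in it
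  (Lemma~\ref{lem:capture}). In particular, if the autocorrelation of
  $J$ is radial with negative slope at all positive lags, then (H4)
  holds for \emph{every} $z^*$, and no match need be known.

  The condition in (b) holds if $J$ has positive variance and its
  covariance tends to zero at infinity. Indeed, $V$ then has a positive
  limit at infinity, while $V(z)=0$ would give $V(jz)=0$ for all
  integers $j$.
\end{remark}

\begin{remark}[Translations]
  If $z^*$ is constant, then $\Psi(\tau^2,y)=Z(\tau)$, and
  $U_{B_L}(\phi^\tau)\to\mu+V(Z(\tau)-z^*)$ in probability. In this
  limit the non-convex problem on mappings inherits any convergence
  rate of the ODE \eqref{eq:ode}. Since $\liminf|\dot Z|=0$, condition
  (H4) is then also necessary for the first bound in (a) to hold for
  every $\varepsilon$.
\end{remark}

\subsection{Discussion}

The stopping time $\tau_0$ depends on neither the image size nor the
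noise. Stronger noise only requires a larger image. Scalar images are
included, although a single pixel then does not determine its match
when $n\ge2$.

The theorem has several limits. The displacement is large in amplitude
but has strain of order $1/L$. We give no explicit bounds on $\tau_0$
or on the required $L$. Invertibility is proved for the outputs
$\phi^\tau$ away from the origin. It is not claimed near the origin,
where the rays are too short to average, or for the mappings $\phi_t$,
which cross the steep front. Finally, the surface on which $\phi^\tau$
is read lies within time $\tau^2/(2|x|)$ of the cone. A scheme with a
fixed step in $t$ will not resolve it, so a discretization should step
in $p$.

\section{An Example}

We now show that Theorem~\ref{thm:texture}(a) has no analogue for
simultaneous release. For $\kappa\ge0$, define a periodic signal with
five real channels by
\[
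  \gamma(\xi)=\Big(\sqrt{2+\kappa}\,e^{i\xi},\ e^{2i\xi},\
  \sqrt{2/3}\,\cos3\xi\Big).
\]
Let $J(x)=\gamma(x_1+\zeta)$, with $\zeta$ uniform on $[0,2\pi]$. This
field is stationary and ergodic. Take $\alpha=24$, no noise, and the
translation $z^*=-(2\pi/3+\delta)e_1$. The minimum cost is zero. The
variogram is $V(z)=v(z_1)/24$, where $v(0)=0$ and
\begin{equation}\label{eq:vprime}
  v'(d)=(2+\kappa)\sin d+2\sin2d+\sin3d
  =\big[(1+2\cos d)^2+\kappa\big]\sin d .
\end{equation}
For $\kappa>0$, every local minimum of $V$ is a global one.

\begin{theorem}[Simultaneous Release Can Fail]\label{thm:example}
  There are $\delta,\kappa>0$ for which the origin is captured, so that
  Theorem~\ref{thm:texture}(a) holds with $\mu=0$, while the following
  is also true. The accelerated flow \eqref{eq:SY} and the gradient
  descent $u_t=-\nabla U(u)$, both started from the identity, have cost
  per unit volume at least $1/72$ at all times.
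\end{theorem}
\begin{proof}
  See Appendix~\ref{app:example}.
\end{proof}

Both failing flows begin by distorting the texture on a fine scale,
which lowers the cost slightly. They are then left with too little
energy to pass a nearly flat part of the variogram. Along the cone,
these distortions are averaged out before they form.

\section{Conclusion}

We have shown that releasing the pixels along a light cone turns the
time average in Nesterov's flow into a spatial average. For large
stationary textures and slowly varying displacements, the resulting
local equation reaches the cost of the true deformation, provided that
a single point is captured. Simultaneous release can fail under the
same hypotheses. Three questions remain open here: rates in $\tau$ and
$L$ for non-constant displacements, deformations with strain of order
one, and a discretization that keeps these guarantees.

\appendix

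\subsection{Estimates Inside the Cone}\label{app:linear}

Unless stated otherwise, functions are written in the variables
$(p,x)$ and vanish for $p<0$. Gradients are taken at fixed $p$, and
integrals are with respect to $\ud p\ud x$. \emph{Finite energy} means
of class $C([0,\infty);H^1)\cap C^1([0,\infty);L^2)$ in the variables
$(t,x)$. We take $k\ge3$, and for $0<p_1\le T^2$ we set
\[
  Q=Q(p_1,T)=\{0\le p\le p_1,\ p+|x|^2\le T^2\},\qquad
  \|F\|_\lambda=\|e^{-\lambda p}F\|_{L^2(Q)} .
\]

\begin{lemma}[Energy Estimate]\label{lem:energy}
  Let $F$ be square integrable on every $Q$. Then $\cP_kw=F$ has a
  unique finite energy solution $w=\cG_kF$ with zero data at $t=0$. It
  vanishes outside the cone, satisfies $w=\int_0^pw_p$, and obeys
  \begin{gather}
    \int_{|x|^2\le T^2-p_1}\Big(2p|w_p|^2+\tfrac12|\nabla w|^2\Big)(p_1,x)\ud x
    +\int_Q|w_p|^2\le\int_Q|F|^2,\label{eq:en}\\
    \|w\|_\lambda\le\lambda^{-1}\|F\|_\lambda\qquad(\lambda>0).\label{eq:L2}
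  \end{gather}
  If $w$ is smooth on $\{p\ge0\}$ and $w(0,\cdot)=0$, then
  $w=\cG_k\cP_kw$.
\end{lemma}
\begin{proof}
  First let $F$ be smooth with compact support in the open cone. The
  solution that vanishes for small $t$ is smooth, and by finite speed
  of propagation it vanishes for small $p$. From \eqref{eq:Pk},
  \begin{equation}\label{eq:identity}
    w_p\cdot\cP_kw=\partial_p\Big(2p|w_p|^2+\tfrac12|\nabla w|^2\Big)
    +\operatorname{div}\big(2x|w_p|^2-w_p\cdot\nabla w\big)+2k|w_p|^2 .
  \end{equation}
  The outward flux through $\{p+|x|^2=T^2\}$, per unit $\ud x$, is
  $2T^2|w_p|^2+\frac12|\nabla w-2xw_p|^2$. This is the usual wave energy
  density at time $T$. Integrate over $Q$, and use
  $F\cdot w_p\le|F|^2+|w_p|^2$. This gives \eqref{eq:en}, and with
  $p_1=T^2$ it bounds the wave energy at time $T$ by $\int_Q|F|^2$.
  General $F$ follow by density, and the estimates also define the
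  traces on each surface $p=p_1$. Uniqueness holds because the wave
  energy of a solution with $F=0$ is non-increasing.

  By \eqref{eq:en}, for each $s>0$ the integral of $|w_p|^2$ over
  $Q\cap\{p\le s\}$ is at most that of $|F|^2$. Integrating against
  $2\lambda e^{-2\lambda s}\ud s$ gives
  $\|w_p\|_\lambda\le\|F\|_\lambda$. Young's convolution inequality
  gives $\|w\|_\lambda\le\lambda^{-1}\|w_p\|_\lambda$, which proves
  \eqref{eq:L2}. The last claim follows from uniqueness, since extension
  by zero creates no term on the cone.
\end{proof}

By \eqref{eq:L2}, the values of $\cG_kF$ on $Q$ depend only on the
values of $F$ on $Q$.

\begin{lemma}[Pointwise Estimate]\label{lem:point}
  Let $n\le3$ and $\lambda\ge1$. Let $g(x)>0$ be smooth, with
  $x\cdot\nabla g\ge-g$ and $\Delta g\le3g$. If $|F|\le e^{\lambda p}g$
  on $Q$, then $|\cG_kF|\le\lambda^{-1}e^{\lambda p}g$ on $Q$.
\end{lemma}
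\begin{proof}
  Let $F\ge0$ be scalar and smooth, with compact support in the open
  cone. In the variables $(t,x)$, the function $f=t^{k/2}\cG_kF$ solves
  \[
    f_{tt}-\Delta f=t^{k/2}F+\frac{k(k-2)}{4t^2}f ,
  \]
  and vanishes for small $t$. For $n\le3$ the retarded fundamental
  solution of the wave equation is a positive measure, so iterating
  Duhamel's formula gives $f\ge0$. By density, $\cG_k$ preserves
  positivity, and hence $|\cG_kF|\le\cG_k|F|$ for all $F$. Now let
  $\beta=(e^{\lambda p}-1)g$. Then
  \[
    \cP_k\beta=\lambda e^{\lambda p}\big(4\lambda pg+4x\cdot\nabla g+2(n+k+1)g\big)
    -(e^{\lambda p}-1)\Delta g\ge(6\lambda-3)e^{\lambda p}g\ge\lambda e^{\lambda p}g .
  \]
  Applying $\cG_k$ gives $\cG_k(e^{\lambda p}g)\le\beta/\lambda$.
\end{proof}

From now on, $\Lambda\ge1$ bounds the Hessians in $z$ of all the data
costs, and $\lambda=2\Lambda$.

\begin{lemma}[The Nonlinear Problem]\label{lem:nonlinear}
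  Equation \eqref{eq:cone} has a unique global finite energy solution,
  and it vanishes outside the cone. If $n\le3$, then for every $j\ge0$
  we have $|\nabla^j\hat u|\le C_j$ on $[0,p_1]\times\R^n$. The
  constants depend only on $p_1$ and the bounds on $W$ and its
  derivatives.
\end{lemma}
\begin{proof}
  By \eqref{eq:L2}, the map $w\mapsto-\cG_3[\nabla_zW(x,w)]$ is a
  contraction for $\|\cdot\|_\lambda$ on every $Q$. This proves the
  first claim. Let $w^0=0,w^1,\dots$ be the iterates.

  From \eqref{eq:Pk} we get
  $\partial_{x_i}\cP_k=\cP_{k+2}\partial_{x_i}$, an analogue of
  Weinstein's recursion \cite{Wei}. Thus
  $\partial_{x_i}\cG_kF=\cG_{k+2}\partial_{x_i}F$ for smooth $F$ with
  compact support in the open cone. Cutting off, mollifying and using
  \eqref{eq:L2} extends this to all $F$ such that $F$ and $\nabla F$
  are bounded.

  We bound $\nabla^jw^l$ uniformly in $l$, by induction on $j$. For
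  $j=0$, use Lemma~\ref{lem:point} with $g=1$. For $j\ge1$, the chain
  rule and the induction hypothesis give
  $|\nabla^j[\nabla_zW(x,w^l)]|\le\Lambda|\nabla^jw^l|+C$. By
  Lemma~\ref{lem:point} with $k=3+2j$, the numbers
  $N_l=\sup_{p\le p_1}e^{-\lambda p}|\nabla^jw^l|$ satisfy
  $N_{l+1}\le N_l/2+C$, so they are bounded. The bounds pass to the
  limit $\hat u$. They hold for every $p$, because
  $p\mapsto\hat u(p,\cdot)$ is continuous into $L^2_{\rm loc}$.
\end{proof}

\subsection{The Coarse Limit}\label{app:limit}

Let $\cT f(p,x)=\int_0^p\cA f(s,x)\ud s$. This operator commutes with
dilations of $x$, and $(4D+2n+8)\partial_p\cT f=f$.

\begin{lemma}[Existence of the Coarse Flow]\label{lem:coarse}
  Equation \eqref{eq:coarse} has a unique solution. It is smooth, and
  each of its derivatives is bounded on $[0,p_1]\times\R^n$ for every
  $p_1$.
\end{lemma}
\begin{proof}
  The equation is $\Psi=-\cT[\nabla_z\Wb(y,\Psi)]$. For the norm
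  $\sup e^{-\lambda p}|f|$, taken over $[0,p_1]\times B_r$ or
  $[0,p_1]\times\R^n$, the operator $\cT$ has norm at most $1/\lambda$.
  So the right side is a contraction. Differentiation in $y$ only
  inserts powers of $\theta$ in $\cA$, and the induction of
  Lemma~\ref{lem:nonlinear} bounds all $y$-derivatives. Derivatives in
  $p$ follow one at a time from \eqref{eq:coarse}.
\end{proof}

Fix $p_1=\tau^2$. Constants may depend on $p_1$, but not on $L$. We
approximate $\hat u$ by
\[
  \tilde u=-\cT\big[\nabla_zW_L(x,\Psi_L)\big]=\Psi_L+c_L,\qquad
  c_L=-\cT\big[\nabla_zW_L(x,\Psi_L)-\nabla_z\Wb(x/L,\Psi_L)\big].
\]
On $[0,p_1]\times\R^n$, the functions $c_L$ and $\partial_pc_L$ are
bounded together with all their $x$-derivatives, uniformly in $L$.

\begin{lemma}[The Corrector Is Small]\label{lem:corrector}
  Assume (H1) and (H2), and let
  \[
    m_L(x)=\sup_{p\le p_1}\big(|c_L|+|\partial_pc_L|+|\nabla c_L|+|\Delta c_L|\big).
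  \]
  Then $\int_{B_{2L}}m_L^2\ud x=o(L^n)$. If (H2) holds uniformly, then
  $m_L\to0$ uniformly on $\{\delta L\le|x|\le2L\}$ for each $\delta>0$.
  Also, for every Lipschitz map $\psi:B_1\to\R^n$,
  \begin{equation}\label{eq:costavg}
    \avg{B_L}W_L\big(x,\psi(x/L)\big)\ud x\to\mu+\avg{B_1}\Wb(y,\psi(y))\ud y .
  \end{equation}
\end{lemma}
\begin{proof}
  Let $b$ bound $|\psi|$ and $|\Psi|$ for $p\le p_1$, and set
  \[
    \eta_L(\omega)=\sup_{r\le3,\ |z|\le b}\big(|R_L|+|\nabla_zR_L|\big)(\omega,r,z).
  \]
  For $r\le3$, the functions $R_L$ and $\nabla_zR_L$ are Lipschitz in
  $(r,z)$, uniformly in $L$ and $\omega$. Replace $\nabla_zR_L$ by
  difference quotients, and the supremum by a maximum over a finite
  net. This shows that $\eta_L\to0$ in $L^1(S^{n-1})$, and uniformly if
  (H2) holds uniformly.

  Let $x=Lr\omega$ with $0<r\le3$. Then $-4\partial_pc_L(p,x)$ equals
  \[
    \int_0^1\theta^{n/2+1}\big[\nabla_zW_L(L\theta r\omega,z_\theta)
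    -\nabla_z\Wb(\theta r\omega,z_\theta)\big]\ud\theta,
    \qquad z_\theta=\Psi(\theta p,\theta r\omega).
  \]
  Split $[0,1]$ into $M$ equal intervals, and freeze $\theta^{n/2+1}$
  and $z_\theta$ on each. The total error is at most $C/M$. Each frozen
  integral is bounded by $1/r$ times the difference of two values of
  $\nabla_zR_L$. Hence
  \[
    \sup_{p\le p_1}\big(|c_L|+|\partial_pc_L|\big)(p,Lr\omega)
    \le C\min\Big\{1,\ \frac1M+\frac{M\eta_L(\omega)}{r}\Big\}.
  \]
  Let $L\to\infty$ and then $M\to\infty$. The left side tends to zero in
  mean square on $B_{3L}$. In the uniform case it tends to zero
  uniformly on $\{\delta L\le|x|\le3L\}$, for each $\delta>0$. To treat
  $\nabla c_L$ and $\Delta c_L$, apply on unit balls the interpolation
  inequality
  \begin{equation}\label{eq:interp}
    \|f\|_{C^2}\le\sigma\|f\|_{C^3}+C_\sigma\|f\|_{L^2},
  \end{equation}
  which holds for every $\sigma>0$. Finally, \eqref{eq:costavg} follows
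  by writing both integrals in polar coordinates, and freezing
  $r^{n-1}$ and $\psi(r\omega)$ in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
  Let $Q=Q(p_1,2L)$ and $w=\hat u-\tilde u$. We have
  $\cP_3\tilde u=-\nabla_zW_L(x,\Psi_L)-\Delta\tilde u$. By
  Lemma~\ref{lem:energy}, $w=\cG_3F$ with
  \[
    F=\nabla_zW_L(x,\Psi_L)-\nabla_zW_L(x,\hat u)+\Delta\tilde u .
  \]
  Therefore
  \begin{equation}\label{eq:F}
    |F|\le\Lambda|w|+e_L\quad\text{on }Q,\qquad e_L=C(m_L+L^{-2}).
  \end{equation}

  \emph{(i)} By \eqref{eq:L2} and \eqref{eq:F},
  $\|F\|_\lambda\le\frac12\|F\|_\lambda+\|e_L\|_\lambda$. So
  $\int_Q|F|^2=o(L^n)$ by Lemma~\ref{lem:corrector}. Apply
  \eqref{eq:en} to $w$, and use $w=\int_0^pw_p$. Adding back $c_L$, and
  noting that $|\nabla\Psi_L|\le C/L$, we get
  \begin{equation}\label{eq:close}
    \int_{B_L}\Big(|\hat u-\Psi_L|^2+|\partial_p(\hat u-\Psi_L)|^2
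    +|\nabla\hat u|^2\Big)(p_1,x)\ud x=o(L^n).
  \end{equation}
  Since $W_L$ is uniformly Lipschitz in $z$, the limit of the cost
  follows from \eqref{eq:costavg} with $\psi=\Psi(p_1,\cdot)$.

  \emph{(ii)} Integrate \eqref{eq:identity} for $\hat u$ over
  $\{p\ge p_1,\ p+|x|^2\le L^2\}$. This is justified by the
  approximation in Lemma~\ref{lem:energy}. The left side of
  \eqref{eq:identity} is $-\partial_p[W_L(x,\hat u)]$. With
  $\varrho^2=L^2-p_1$, we obtain
  \[
    |B_\varrho|\,U_{B_\varrho}(\phi_L)\le
    \int_{B_\varrho}\Big(2p|\hat u_p|^2+\tfrac12|\nabla\hat u|^2
    +W_L(x,\hat u)\Big)(p_1,x)\ud x .
  \]
  For large $L$ we have $B_{L-1}\subset B_\varrho\subset B_L$. Since
  $W_L$ is bounded, we may replace $B_\varrho$ by $B_{L-1}$ on the left
  and by $B_L$ on the right, at a cost of $O(L^{n-1})$. By
  \eqref{eq:close} and \eqref{eq:costavg}, the right side is then
  $|B_L|(\mu+H(p_1)+o(1))$.

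  \emph{(iii)} Fix $\delta>0$, and let
  $g=\delta+(1+|x|^2/(\delta L)^2)^{-1/2}$. When $\delta L\ge1$, this
  function satisfies the conditions of Lemma~\ref{lem:point}. By
  Lemma~\ref{lem:corrector}, $e_L\le Cg$ on $Q$ for large $L$, with $C$
  independent of $\delta$. The number $N=\sup_Q|w|/(e^{\lambda p}g)$ is
  finite by Lemma~\ref{lem:nonlinear}. Lemma~\ref{lem:point} and
  \eqref{eq:F} give $N\le N/2+C$. Thus
  $|w|\le C(\delta+\delta/\varepsilon)$ on the part of $Q$ where
  $|x|\ge\varepsilon L/4$.

  Since $\delta$ is arbitrary, $\hat u-\Psi_L\to0$ uniformly on that
  set. By Lemma~\ref{lem:nonlinear} and \eqref{eq:interp},
  $\nabla\hat u\to0$ uniformly for $p\le p_1$ and
  $\varepsilon L/2\le|x|\le3L/2$. For large $L$ we have
  $|\nabla\hat u|\le1/2$ there, so $\phi^{\tau'}$ is a local
  diffeomorphism. Two points of $\Omega_L$ with the same image are
  within distance $2C_0$ of each other, since $|\hat u|\le C_0$. For
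  large $L$, the segment between them lies in the set where
  $|\nabla\hat u|\le1/2$. Hence the two points coincide.
\end{proof}

\subsection{Convergence of the Coarse Flow}\label{app:coarse}

Write $G(p,y)=\Wb(y,\Psi(p,y))$ and $q=D\Psi$, where now
$D=p\partial_p+y\cdot\nabla$. Derivatives of $\Wb$ are evaluated at
$(y,\Psi)$, and $\|\cdot\|$ is the norm of $L^2(B_1)$. Since
$q_p=D\Psi_p+\Psi_p$, equation \eqref{eq:coarse} has the two forms
\begin{equation}\label{eq:twoforms}
  (4D+2n+8)\Psi_p=-\nabla_z\Wb,\qquad 4q_p+(2n+4)\Psi_p=-\nabla_z\Wb .
\end{equation}
Multiply the first by $\Psi_p$ and the second by $q$. This gives the
energy and momentum laws
\begin{align}
  \partial_p\big(2p|\Psi_p|^2+G\big)+\operatorname{div}\big(2y|\Psi_p|^2\big)
  +6|\Psi_p|^2&=0,\label{eq:energylaw}\\
  2\partial_p|q|^2+(2n+4)\Psi_p\cdot q+pG_p+y\cdot\nabla G
  &=y\cdot\nabla_y\Wb .\label{eq:momentum}
\end{align}
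By \eqref{eq:energylaw}, for each $r$ the quantity
$E(p,r)=\int_{B_r}(2p|\Psi_p|^2+G)\ud y$ is non-increasing in $p$. It is
non-negative, so it has a limit $E_\infty(r)$, and
$\int_0^\infty\|\Psi_p\|^2\ud p<\infty$. Note that
$H(p)=E(p,1)/|B_1|$.

\begin{lemma}[Terms That Vanish on Average]\label{lem:vanish}
  As $S\to\infty$,
  \[
    \frac1S\int_0^S\Big(p\|\Psi_p\|^2+\|\Psi_p\|\,\|q\|
    +\|\nabla_z\Wb\|^2\Big)\ud p\to0 .
  \]
\end{lemma}
\begin{proof}
  The first term tends to zero by dominated convergence. Next,
  integrate \eqref{eq:momentum} over $[0,S]\times B_1$, using
  $q(0,\cdot)=0$. Since $G$ and $\nabla_y\Wb$ are bounded, integration
  by parts shows that the terms containing them contribute $O(S)$.
  Hence
  \[
    \|q(S)\|^2\le CS+C\int_0^S\|\Psi_p\|\,\|q\|\ud p
    \le CS+C\sqrt S\,\sup_{p\le S}\|q(p)\| .
  \]
  The right side increases with $S$, so $\|q(p)\|\le C\sqrt p$. By the
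  Cauchy--Schwarz inequality,
  \[
    \frac1S\int_0^S\|\Psi_p\|\,\|q\|\ud p
    \le C\Big(\frac1S\int_0^Sp\|\Psi_p\|^2\ud p\Big)^{1/2}\to0 .
  \]
  Finally, multiply the second equation in \eqref{eq:twoforms} by
  $\nabla_z\Wb$, and integrate by parts in $p$. This gives
  \[
    \int_0^S\|\nabla_z\Wb\|^2\ud p\le C\|q(S)\|
    +C\int_0^S\|\Psi_p\|\big(\|q\|+1\big)\ud p=o(S). \qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coarse}]
  Let $\bar G(p,r)=\int_{S^{n-1}}G(p,r\omega)\ud\omega$. The functions
  $(s,r)\mapsto\bar G(Ss,r)$ are bounded on $(0,1)^2$, uniformly in $S$.
  By Lemma~\ref{lem:vanish}, for each $r$ the function
  $s\mapsto\int_{B_r}G(Ss,y)\ud y$ converges in $L^1(0,1)$ to the
  constant $E_\infty(r)$. This determines every weak-$*$ limit point.
  So $\bar G(Ss,r)$ converges weak-$*$ to a function $\ell(r)\ge0$ that
  does not depend on $s$, and
  \begin{equation}\label{eq:ell}
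    E_\infty(r)=\int_0^r\ell(\varrho)\varrho^{n-1}\ud\varrho .
  \end{equation}

  Let $\chi\in C_c^\infty(0,1)$ be non-negative. Multiply
  \eqref{eq:momentum} by $\frac2S(1-\frac pS)\chi(|y|)|y|^{-n}$,
  integrate over $[0,S]\times B_1$, and let $S\to\infty$. The five terms
  behave as follows.
  \begin{itemize}
  \item The term $2\partial_p|q|^2$ gives a non-negative contribution,
    after integration by parts.
  \item The term with $\Psi_p\cdot q$ tends to zero by
    Lemma~\ref{lem:vanish}.
  \item The term $pG_p$ gives
    $-2\iint(1-2s)\,r^{-1}\chi(r)\bar G(Ss,r)\ud r\ud s$. This tends to
    zero, because $\int_0^1(1-2s)\ud s=0$.
  \item The term $y\cdot\nabla G$ gives
    $-\iint2(1-s)\chi'(r)\bar G(Ss,r)\ud r\ud s$, which tends to
    $-\int\chi'\ell\ud r$.
  \item By (H3) and Lemma~\ref{lem:vanish}, the upper limit of the right
    side is at most $K\int\chi\ell\ud r$.
  \end{itemize}
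  Therefore $\ell'\le K\ell$ in the sense of distributions. So
  $e^{-Kr}\ell(r)$ has a non-increasing representative, and $\ell(0+)$
  exists. For every $\tau$, \eqref{eq:ell} and the continuity of $\Psi$
  and $\Psi_p$ at $y=0$ give
  \[
    \frac{\ell(0+)}{|S^{n-1}|}=\lim_{r\to0}\frac{E_\infty(r)}{|B_r|}
    \le\lim_{r\to0}\frac{E(\tau^2,r)}{|B_r|}=h(\tau).
  \]
  By (H4), $\ell(0+)=0$. Hence $\ell=0$, and $E_\infty(1)=0$.
\end{proof}

\subsection{Textures}\label{app:texture}

\begin{lemma}[A Criterion for Capture]\label{lem:capture}
  Let $\Wb(0,z)=V(z-z^*(0))$. Suppose that the component of
  $\{V\le V(z^*(0))\}$ containing $z^*(0)$ is compact, and that $V=0$ at
  every critical point in it. Then (H4) holds.
\end{lemma}
\begin{proof}
  We argue as in \cite{CEG}. Since $V$ is even and $h$ is
  non-increasing, $z^*(0)-Z(\tau)$ stays in that component. From
  $\dot h=-\frac{n+3}\tau|\dot Z|^2$ we get times $\tau_j\to\infty$ with
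  $\int_{\tau_j}^{\tau_j+1}|\dot Z|^2\to0$. By \eqref{eq:ode}, a
  subsequence of $Z(\tau_j+\cdot)$ converges in $C^2[0,1]$. The limit is
  a constant, and is a critical point of $\Wb(0,\cdot)$. So
  $h(\tau_j)\to0$ along the subsequence, and $h\to0$ by monotonicity.
\end{proof}

\begin{lemma}[Ray Averages of a Texture]\label{lem:random}
  In the setting of Theorem~\ref{thm:texture}, for all $r$ and $z$,
  $\int|R_L(\omega,r,z)|\ud\omega\to0$ in probability. If the fields
  have a finite range of dependence, then
  $\sup_\omega|R_L(\omega,r,z)|\to0$ in probability.
\end{lemma}
\begin{proof}
  For fixed $z,z'$, let
  \[
    X(x)=\frac1{2\alpha}\big|J(x+z)-J(x+z')+\nu_1(x+z)-\nu_0(x)\big|^2-\mu-V(z-z').
  \]
  This field is stationary, ergodic and bounded, and it is Lipschitz in
  $x$ and $z'$. It has mean zero, by independence and stationarity. The
  integrand of $R_L$ is $X(Ls\omega)$ with $z'=z^*(s\omega)$. Split
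  $[0,r]$ into short intervals, and on each replace $z'$ by a nearby
  point of a fixed finite net. The error is arbitrarily small,
  uniformly in $L$ and $\omega$. It therefore suffices to prove both
  claims for $Y_L(\omega)=\int_0^rX(Ls\omega)\ud s$, with $r,z,z'$
  fixed.

  Let $\mathfrak m$ be the spectral measure of $X$. By the mean ergodic
  theorem it has no atom at zero. We have
  \[
    \E\int_{S^{n-1}}|Y_L|^2\ud\omega
    =\int_{\R^n}\int_{S^{n-1}}\Big|\int_0^re^{iLs\,\omega\cdot\xi}\ud s\Big|^2
    \ud\omega\ud\mathfrak m(\xi).
  \]
  For $\xi\ne0$, we have $\omega\cdot\xi\ne0$ for almost every $\omega$.
  So this tends to zero by dominated convergence.

  Now suppose that the range of dependence is finite. Cut the segment
  from $0$ to $Lr\omega$ into blocks of a fixed length greater than the
  range of $X$. The integrals over the even blocks are independent,
  bounded and centered, and so are those over the odd blocks. For each
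  $\sigma>0$, Hoeffding's inequality gives
  $\mathbb P(|Y_L(\omega)|>\sigma)\le Ce^{-cL}$, uniformly in $\omega$.
  Since $Y_L$ is $CL$-Lipschitz in $\omega$, a union bound over a net of
  $O(L^{n-1})$ directions finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:texture}]
  Hypothesis (H1) follows from the bounds on the fields. Hypothesis (H3)
  holds with $K=\sup|\nabla z^*|$. Let
  $v_\varepsilon=\inf_{|z|\ge\varepsilon}V$. By
  Theorem~\ref{thm:coarse}, we can choose $\tau_0$ so that
  $H(\tau_0^2)<\varepsilon$, and also
  $H(\tau_0^2)<\varepsilon v_\varepsilon$ if $v_\varepsilon>0$. Fix
  $\tau\ge\tau_0$.

  Take any sequence $L\to\infty$. By Lemma~\ref{lem:random}, it has a
  subsequence along which, almost surely, the limit in (H2) holds for a
  countable dense set of $(r,z)$. By equicontinuity it then holds for
  all $(r,z)$. In case (c) we may arrange that it holds uniformly.
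  Theorem~\ref{thm:limit} now gives (a) and (c) for all large $L$ in the
  subsequence. Part (i) of that theorem also gives
  \[
    \avg{B_L}V(\phi^\tau-\phi^*)\ud x\to
    \avg{B_1}\Wb\big(y,\Psi(\tau^2,y)\big)\ud y\le H(\tau_0^2),
  \]
  so (b) follows from Markov's inequality. Finally,
  \eqref{eq:costavg} with $\psi=z^*$ gives $U_{B_L}(\phi^*)\to\mu$.
  Every sequence has such a subsequence, so the probabilities tend to
  one.
\end{proof}

\subsection{The Example}\label{app:example}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
  Let $\kappa>0$ and $0<\delta<\pi/3$. Only the first coordinate moves
  in \eqref{eq:ode}. By \eqref{eq:vprime}, the proof of
  Lemma~\ref{lem:capture} applies to that coordinate, so the origin is
  captured.

  For the other two flows, only $u_1$ is non-zero, and it is a
  $2\pi$-periodic function of $\xi=x_1+\zeta+z_1^*$. Put
  $d=u_1-z_1^*$. The initial value of $d$ is the constant
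  $2\pi/3+\delta$. The cost per unit volume is the mean over a period,
  \[
    U_\kappa(d)=\frac1{2\pi}\int_0^{2\pi}\Big[\tfrac12d_\xi^2+W^\kappa(\xi,d)\Big]\ud\xi,
  \]
  where
  \[
    24\,W^\kappa=(2+\kappa)(1-\cos d)+(1-\cos2d)
    +\tfrac13\big(\cos3(\xi+d)-\cos3\xi\big)^2 .
  \]
  By \emph{energy} we mean $U_\kappa$ for gradient descent, and
  $U_\kappa$ plus the mean of $\frac12d_t^2$ for \eqref{eq:SY}. In both
  cases it is non-increasing. Let $\langle d\rangle$ denote the mean of
  $d$.

  \emph{Two barriers.} Let $c=2\pi/3$ or $c=4\pi/3$. Then
  $\partial_dW^0(\xi,c)=0$ for all $\xi$, and $U_0(c)=3/16$. Also,
  $|\partial_d^2W^0|\le(2+4+18)/24=1$ everywhere. If
  $\langle d\rangle=c$, Taylor's formula and Wirtinger's inequality give
  \begin{equation}\label{eq:barrier}
    U_\kappa(d)\ge U_0(d)\ge\tfrac3{16}+\tfrac12\langle d_\xi^2\rangle
    -\tfrac12\langle(d-c)^2\rangle\ge\tfrac3{16}.
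  \end{equation}

  \emph{Falling below the barriers.} First take $\kappa=0$. By
  \eqref{eq:vprime}, the initial energy is $3/16+O(\delta^3)$. As
  $\delta\to0$, energy estimates show that $(d-2\pi/3)/\delta$ converges
  in $H^1([0,1]\times[0,2\pi])$. The limit $\eta$ solves the linearized
  equation with initial value $1$. Choose $t_1\in(0,1]$ such that
  $\langle\eta\rangle\ge1/2$ on $[0,t_1]$ for both flows.

  The coefficient $\partial_d^2W^0(\xi,2\pi/3)=-\frac18\cos6\xi$ is not
  identically zero, so $\eta$ is not constant in time on $[0,t_1]$. Both
  flows dissipate at least $\int_0^{t_1}\langle d_t^2\rangle\ud t$ by
  time $t_1$. For small $\delta$, this is at least $c_1\delta^2$ with
  $c_1>0$. Hence we can fix $\delta$ so that, for both flows,
  $\langle d\rangle\in(2\pi/3,4\pi/3)$ on $[0,t_1]$, and the energy at
  $t_1$ is less than $3/16$. By continuous dependence, both facts remain
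  true for some $\kappa>0$. By \eqref{eq:barrier}, $\langle d\rangle$
  then stays in $(2\pi/3,4\pi/3)$ for all time.

  \emph{The cost between the barriers.} If the oscillation of $d$ is at
  most $\pi/6$, then $\cos d\le0$ everywhere, and $U_\kappa\ge1/12$.
  Otherwise $\langle|d_\xi|\rangle\ge1/6$ by periodicity, and
  $U_\kappa\ge1/72$.
\end{proof}

\end{document}
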